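\documentclass[letterpaper,12pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,enumitem}
\usepackage[round]{natbib}
\usepackage[colorlinks=true,linkcolor=red,citecolor=blue]{hyperref}
\newtheorem{thm}{Theorem}[section]
\newtheorem{lem}{Lemma}[section]
\newtheorem{prop}{Proposition}[section]
\newtheorem{assum}{Assumption}
\theoremstyle{definition}
\newtheorem{remark}{Remark}
\numberwithin{equation}{section}
\setlist[enumerate]{label=(\alph*)}
\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\X}{\mathcal{X}}
\newcommand{\cS}{\mathcal{S}}
\newcommand{\tP}{\tilde P}
\newcommand{\tF}{\tilde F}
\newcommand{\tT}{\tilde T}
\newcommand{\tB}{\tilde B}
\newcommand{\eqd}{\stackrel{d}{=}}
\DeclareMathOperator{\supp}{supp}
\DeclareMathOperator{\Var}{Var}

\title{Endogenous Quantile Regression with a Mismeasured Outcome: Identification from a Binary Instrument}
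\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
This paper considers linear quantile regression when a continuous regressor is endogenous and the outcome contains additive noise of unknown distribution. \citet{su} identifies this model under common support, a condition that excludes binary instruments. We first show that infinitely many regressor values on a line, at a single value of the control variable, suffice together with a rank condition. This contains the earlier theorem and removes its regularity conditions on the noise. Our main result is that a binary instrument identifies the coefficient functions, the noise distribution and the copula. It requires that the two first-stage distributions overlap without being exactly proportional, and that the true latent outcome have interval support with power-law behavior at one endpoint. Competing parameter values need not share these properties. An explicit counterexample shows that the result is false if the endpoint condition is deleted.

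\vspace{0.2in}
\noindent\textbf{Keywords:} Quantile regression, measurement error, binary instrument, control variable, deconvolution.
\end{abstract}

\section{Introduction}\label{sec:intro}

Quantile regression \citep{kb} describes how the effect of a regressor changes across the distribution of an outcome. Two features of observational data interfere with this description. The regressor may be chosen by the agent, and the outcome may be recorded with error. \citet{hllp} show that the linear quantile model with exogenous regressors remains identified when independent noise of unknown distribution is added to the outcome. \citet[Theorem 2.1]{su} extends this to a triangular system, in which an unknown copula links the latent rank $U$ to a control variable $V$.

That extension rests on common support. With the regressors held fixed, the instrument must move $V$ over the whole unit interval, so that $V$ can be integrated out. Remark 1 of \citet{su} explains why the proof needs this, at least on a subset of regressor values. A binary instrument, such as a randomized offer or a policy reform, leaves at most two values of $V$ at each value of the regressors. We ask whether the model can still be identified, and give three results.

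First, Theorem~\ref{thm:line} dispenses with common support when some regressor can take infinitely many values at one value of $V$. The range of these values may be arbitrarily short. The noise needs no density, no exponential moments and no condition on the zeros of its characteristic function. The theorem of \citet{su} is a special case.

Second, Theorem~\ref{thm:binary}, our main result, obtains point identification from a binary instrument. It needs no continuous covariate and no parametric restriction. Its key assumption is that the conditional density of $U$ behaves like a power of $u$ near one endpoint, with an exponent that does not depend on $V$. The Frank, Plackett, Clayton and Student-$t$ copulas qualify, as does any smooth copula density that is positive along that edge. The assumption is placed on the true parameter alone, and uniqueness holds in a parameter space larger than that of \citet{su}. The Gaussian copula is covered by a separate argument in Proposition~\ref{prop:gauss}.

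Third, Theorem~\ref{thm:counter} shows that some such assumption is needed. We construct two observationally equivalent models with a binary instrument and different slope functions. Both have bounded coefficients, strictly increasing slopes, regular noise and a positive copula density.

The binary case is difficult because only two outcome distributions are seen at each value of $V$, and any two distributions can be joined by a quantile function that is linear in the regressor. The restrictions that remain operate across values of $V$: the same coefficient curve and the same noise must serve for all of them. We study these restrictions near the lower endpoint of the latent outcome. After rescaling, any discrepancy between two equivalent models solves a family of three-point functional equations, and that family has only trivial solutions. Agreement near the endpoint then spreads to the whole support.

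The paper belongs to the literature on deconvolution with an unknown error distribution. As in \citet{gll}, we use the noise characteristic function only near the origin and continue the signal characteristic functions analytically. Theorem~\ref{thm:line} also uses the fact that conditional moments are polynomials in the regressor. This device is familiar from random coefficient models \citep{bm} and underlies the proofs of \citet{hllp} and \citet{su}. With two regressor values it recovers the mean of the slope but not its higher moments.

The paper also relates to work that relaxes the support condition of \citet{in}. \citet{torg} and \citet{df} identify nonseparable models with discrete instruments by alternating between changes of the instrument at a fixed control value and at a fixed regressor value. We borrow that idea to form triples of regressor values. Their arguments use the conditional ranks of the outcome, which are unobserved here. \citet{jun}, \citet{mt} and \citet{ns} exploit linearity in the regressors given the control variable. Once the noise has been removed, our recovery of the coefficients follows their reasoning. The new step is to identify the noise distribution from two instrument values.

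Section~\ref{sec:model} sets out the model and the identification theorems. Section~\ref{sec:counter} gives the counterexample, and Section~\ref{sec:con} concludes. All proofs are in the Appendix.

As to notation, a prime denotes transposition, a dot a derivative, $*$ convolution, and $\eqd$ equality in distribution. One-sided limits are written $\beta(u+)$ and $\beta(u-)$. The letter $C$ stands for a finite constant that may change between occurrences.

\section{Model and Identification}\label{sec:model}

The model is that of \citet{su}:
\begin{equation}\label{eq:model}
Y=Y^*+\varepsilon=X'\beta_0(U)+\varepsilon,\qquad X_1=h(Z,V).
\end{equation}
The regressors $X=(X_1,Z_1')'$ have support $\X\subseteq\R^{d_x}$. The vector $Z=(Z_1',Z_2')'$ collects the exogenous regressors, including any constant, and the excluded instruments. Both $U$ and $V$ are uniform on $(0,1)$, and $h(z,\cdot)$ is strictly increasing. We maintain that $Z$ is independent of $(U,V)$ and that $\varepsilon$ is independent of $(Z,U,V)$. Then $V=F_{X_1|Z}(X_1|Z)$ is identified, and $X$ is independent of $U$ given $V$ \citep{in}. Define
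\[
\cS=\{(x,v)\in\supp(X,V):0<v<1\},\qquad \X(v)=\{x:(x,v)\in\cS\}.
\]

A parameter value is a triple $\theta=(\beta,F_\varepsilon,G)$, where $G(u|v)$ is the conditional distribution function of $U$ given $V=v$. The true value is $\theta_0=(\beta_0,F_{0,\varepsilon},G_0)$. Fix a nonzero vector $e\in\R^{d_x}$. In \citet{su} it is the coordinate vector of a continuous regressor.

\begin{assum}\label{a:x} Restrictions on $X$: The set $\X$ spans $\R^{d_x}$.
\end{assum}

\begin{assum}\label{a:b} Restrictions on $\beta(\cdot)$: The function $\beta:[0,1]\to\R^{d_x}$ is bounded, $x'\beta(\cdot)$ is nondecreasing for each $x\in\X$, and $e'\beta(\cdot)$ is strictly monotone.
\end{assum}

\begin{assum}\label{a:e} Restrictions on the error: $\E[\varepsilon]=0$.\footnote{This only fixes location. One may instead set the lower median to zero, in which case $\varepsilon$ needs no moments.}
\end{assum}

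\begin{assum}\label{a:c} Restrictions on the copula: $G$ is continuous on $[0,1]\times(0,1)$, and $\int_0^1G(u|v)\,dv=u$ for all $u\in[0,1]$.
\end{assum}

Let $\Theta$ be the set of triples satisfying Assumptions~\ref{a:b}--\ref{a:c}, and suppose $\theta_0\in\Theta$. Write $P_{x,v}$ for the law of $x'\beta_0(U)$ under $G_0(\cdot|v)$. For a candidate $\theta\in\Theta$, write $\tP_{x,v}$ for the law of $x'\beta(U)$ under $G(\cdot|v)$. The candidate is \emph{observationally equivalent} to $\theta_0$ if it gives the same distribution of $Y$ given $(X,V)$, that is,
\begin{equation}\label{eq:oe}
\tP_{x,v}*F_\varepsilon=P_{x,v}*F_{0,\varepsilon}
\end{equation}
for almost every $(x,v)$ under the law of $(X,V)$. We call $\theta_0$ \emph{identified} if every such $\theta\in\Theta$ has $F_\varepsilon=F_{0,\varepsilon}$, $G=G_0$, and $\beta(u)=\beta_0(u)$ at each continuity point $u\in(0,1)$ of $\beta_0$. The value of $\beta_0$ at a jump has no effect on the data.

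\begin{prop}\label{prop:elim}\textbf{Elimination of the Error}\\
Let Assumptions~\ref{a:x}--\ref{a:c} hold and let $\theta\in\Theta$ be observationally equivalent to $\theta_0$. Then
\begin{equation}\label{eq:cross}
\tP_j*P_l=P_j*\tP_l\qquad\text{for all }j,l\in\cS.
\end{equation}
If $\tP_j$ is a translate of $P_j$ for one $j\in\cS$, then $F_\varepsilon=F_{0,\varepsilon}$ and $\tP_l=P_l$ for all $l\in\cS$.
\end{prop}

The proof is in Appendix A. Equation \eqref{eq:cross} involves only compactly supported laws, and it is the starting point of all our identification arguments.

\subsection{Identification without Common Support}\label{sec:line}

\begin{thm}\label{thm:line}\textbf{Identification from Variation at One Control Value}\\
Let Assumptions~\ref{a:x}--\ref{a:c} hold. Suppose that
\begin{enumerate}
\item $\X(v)$ spans $\R^{d_x}$ for almost every $v$, and
\item for one $v_0\in(0,1)$, the set $\X(v_0)$ contains infinitely many points of a line parallel to $e$.
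\end{enumerate}
Then $\theta_0$ is identified.
\end{thm}

The proof is in Appendix A. Under common support $\X(v)=\X$ for every $v$, so Assumption 1 of \citet{su} implies (a) and (b). The parameter space of that paper is a subset of $\Theta$. Its Theorem 2.1 is therefore a special case. Condition (b) may come from an instrument with a very short range. It may also come from a continuous covariate that has a strictly monotone coefficient and does not enter the first stage, as in the Monte Carlo design of \citet{su}.

\subsection{Identification with a Binary Instrument}\label{sec:binary}

We now allow $\X(v)$ to consist of only two points, as it does when $X=(X_1,1)'$ and $Z_2\in\{0,1\}$. From here on $e=(1,0,\dots,0)'$, so the strictly monotone coefficient is that of the endogenous regressor.

\begin{assum}\label{a:two} Two instrument values:
\begin{enumerate}
\item There are a value $z_1$ and two distinct, continuous, strictly increasing functions $h_0,h_1:(0,1)\to\R$ such that $(h_i(v),z_1')'\in\X(v)$ for all $v$ and $i=0,1$.
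\item $\beta_0$ is continuous on $[0,1]$, and $G_0(\cdot|v)$ is strictly increasing on $[0,1]$ for each $v$.
\end{enumerate}
\end{assum}

With a binary instrument, $h_i$ is the quantile function of $X_1$ given $Z_1=z_1$ and $Z_2=i$. The two functions may agree on part of $(0,1)$.

For the next assumption, write $r=O_m(u^\rho)$ if, on some interval $(0,u_0]$, the function $r$ is $m$ times continuously differentiable in $u$ and $|u^i\partial_u^ir|\le Cu^\rho$ for $i=0,\dots,m$. If $r$ depends on $v$, then $u_0$ and $C$ are to be uniform over compact subsets of $(0,1)$.

\begin{assum}\label{a:edge} Endpoint regularity and overlap:
\begin{enumerate}
\item There are $\gamma,\rho>0$, a positive continuous function $\omega$ on $(0,1)$, and a vector $\nu$ with $\nu_1\ne0$ such that, for $m=\lceil\gamma\rceil$,
\[
\partial_uG_0(u|v)=u^{\gamma-1}\{\omega(v)+O_m(u^\rho)\},\qquad
\dot\beta_0(u)=\nu+O_m(u^\rho).
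\]
\item With $A(x_1)=(x_1,z_1')\nu$, the ratio $A(h_1(v))/A(h_0(v))$ takes at least two values on the set $\{v:h_0(v)\in h_1((0,1))\}$.
\end{enumerate}
\end{assum}

The ratio is well defined. By Assumption~\ref{a:b}, the nonconstant affine function $A$ is nonnegative on the open ranges of $h_0$ and $h_1$, so it is positive there.

\begin{thm}\label{thm:binary}\textbf{Global Identification with a Binary Instrument}\\
Under Assumptions~\ref{a:x}--\ref{a:edge}, $\theta_0$ is identified.
\end{thm}

The proof is in Appendix C. Assumptions~\ref{a:two} and \ref{a:edge} concern only the true model. A competing $\theta\in\Theta$ may have discontinuous coefficients, a singular copula, gaps in its supports and arbitrary endpoint behavior. The constants $\gamma$, $\rho$ and $\nu$ need not be known. Replacing $(Y,U)$ by $(-Y,1-U)$ shows that the assumption may be made at $u=1$ instead.

\begin{remark}
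Assumption~\ref{a:edge}(a) holds with $\gamma=\rho=1$ if $\beta_0$ is twice continuously differentiable near $0$ with $\dot\beta_{0,1}(0)\neq0$, and the copula density is continuously differentiable up to the edge $u=0$ and positive there. This covers the Frank, Plackett and Farlie--Gumbel--Morgenstern families. For smooth $\beta_0$, it also holds for the Clayton copula with parameter $\alpha>0$, where $(\gamma,\rho)=(1+\alpha,\min\{\alpha,1\})$. For the $t$ copula it holds with the same values, $1/\alpha$ being the degrees of freedom. In both cases the density is $u^\alpha$ times a positive smooth function of $(u^\alpha,v)$.
\end{remark}

\begin{remark}
Assumption~\ref{a:edge}(b) requires the two ranges of $X_1$ to overlap. Given overlap, it fails only if $h_1-x^*$ is a constant multiple of $h_0-x^*$ on the stated set, where $x^*$ is the root of $A$. It therefore holds, whatever $\nu$ is, in each of three cases that can be checked from the first stage: the instrument shifts $X_1$ by a nonzero constant; the quantile--quantile plot over the overlap is not a straight line; or the two quantile functions meet at some $v\in(0,1)$.
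\end{remark}

The Gaussian copula with nonzero correlation violates Assumption~\ref{a:edge}(a). However, it concentrates $U$ at an endpoint as $v$ becomes extreme. This permits identification at infinity, in the spirit of \citet{cham}.

\begin{prop}\label{prop:gauss}\textbf{Concentrating Copulas}\\
Let Assumptions~\ref{a:x}--\ref{a:two} hold. Suppose there is a sequence $v_n$ with $h_0(v_n)\neq h_1(v_n)$ and
\[
(1+|h_0(v_n)|)\,\E\big[\|\beta_0(U)-\beta_0(1)\|\;\big|\;V=v_n\big]\to0 .
\]
Then $\theta_0$ is identified.
\end{prop}

This is also proved in Appendix C. For a Gaussian copula with correlation $\varrho\ne0$ we have $\E[1-U\,|\,V=\Phi(\eta)]=\Phi(-\varrho\eta/\sqrt{2-\varrho^2})$, where $\Phi$ is the standard normal distribution function. If $\beta_0$ is H\"older continuous, the expectation in the proposition is thus $O(\exp(-c\eta^2))$ for some $c>0$ as $\varrho\eta\to\infty$. The condition then holds for normal and lognormal first stages with a relevant instrument.

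\section{Nonidentification without Endpoint Regularity}\label{sec:counter}

Without measurement error, Assumptions~\ref{a:x}--\ref{a:two} suffice for identification (Lemma~\ref{lem:two}(b) below). With measurement error they do not.

\begin{thm}\label{thm:counter}\textbf{A Counterexample}\\
Let $X=(X_1,1)'$ and $X_1=2^{Z_2}(2+6V)$, where $Z_2$ is Bernoulli$(1/2)$. There are two observationally equivalent elements of $\Theta$ with different slope functions. Both satisfy Assumption~\ref{a:two} and have
\begin{enumerate}
\item continuous coefficient functions and a strictly increasing slope;
\item a copula density that is continuous and positive on $(0,1)^2$;
\item a sub-Gaussian error with a density and a characteristic function without real zeros.
\end{enumerate}
\end{thm}

The construction is in Appendix D. The instrument is relevant at every quantile, and the ranges $(2,8)$ and $(4,16)$ overlap. In one of the two models the coefficient curve is a segment with direction $\nu=(1,-1)'$, for which the ratio in Assumption~\ref{a:edge}(b) is not constant. What fails is Assumption~\ref{a:edge}(a): the conditional distribution function of $Y^*$ vanishes faster than every power at its lower endpoint. The example also shows that the infinite set in Theorem~\ref{thm:line}(b) cannot be replaced by two points, even if these are available at every $v$.

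\section{Conclusion}\label{sec:con}

Endogenous quantile regression with a mismeasured outcome can be identified without common support. Infinitely many regressor values at one control value suffice under a rank condition. A binary instrument suffices if the latent outcome has a regular endpoint and the first-stage distributions overlap nonproportionally, and it can fail without endpoint regularity.

We do not claim that Assumption~\ref{a:edge} is necessary. Outside Proposition~\ref{prop:gauss}, binary designs with disjoint ranges or an exactly proportional first stage remain open. Our results concern identification only, and attainable convergence rates with a binary instrument are a natural next question.

\begin{thebibliography}{99}
\bibitem[Beran and Millar(1994)]{bm} Beran, R. and P. W. Millar (1994). Minimum distance estimation in random coefficient regression models. \emph{Annals of Statistics} 22, 1976--1992.
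\bibitem[Chamberlain(1986)]{cham} Chamberlain, G. (1986). Asymptotic efficiency in semi-parametric models with censoring. \emph{Journal of Econometrics} 32, 189--218.
\bibitem[D'Haultf{\oe}uille and F\'evrier(2015)]{df} D'Haultf{\oe}uille, X. and P. F\'evrier (2015). Identification of nonseparable triangular models with discrete instruments. \emph{Econometrica} 83, 1199--1210.
\bibitem[Gassiat et~al.(2022)]{gll} Gassiat, E., S. Le Corff, and L. Leh\'ericy (2022). Deconvolution with unknown noise distribution is possible for multivariate signals. \emph{Annals of Statistics} 50, 303--323.
\bibitem[Hausman et~al.(2021)]{hllp} Hausman, J., H. Liu, Y. Luo, and C. Palmer (2021). Errors in the dependent variable of quantile regression models. \emph{Econometrica} 89, 849--873.
\bibitem[H\"ormander(1990)]{hor} H\"ormander, L. (1990). \emph{The Analysis of Linear Partial Differential Operators I}, 2nd ed. Springer.
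\bibitem[Imbens and Newey(2009)]{in} Imbens, G. W. and W. K. Newey (2009). Identification and estimation of triangular simultaneous equations models without additivity. \emph{Econometrica} 77, 1481--1512.
\bibitem[Jessen and Wintner(1935)]{jw} Jessen, B. and A. Wintner (1935). Distribution functions and the Riemann zeta function. \emph{Transactions of the American Mathematical Society} 38, 48--88.
\bibitem[Jun(2009)]{jun} Jun, S. J. (2009). Local structural quantile effects in a model with a nonseparable control variable. \emph{Journal of Econometrics} 151, 82--97.
\bibitem[Koenker and Bassett(1978)]{kb} Koenker, R. and G. Bassett (1978). Regression quantiles. \emph{Econometrica} 46, 33--50.
\bibitem[Masten and Torgovitsky(2016)]{mt} Masten, M. A. and A. Torgovitsky (2016). Identification of instrumental variable correlated random coefficients models. \emph{Review of Economics and Statistics} 98, 1001--1005.
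\bibitem[Newey and Stouli(2021)]{ns} Newey, W. and S. Stouli (2021). Control variables, discrete instruments, and identification of structural functions. \emph{Journal of Econometrics} 222, 73--88.
\bibitem[Schwartz(1947)]{sch} Schwartz, L. (1947). Th\'eorie g\'en\'erale des fonctions moyenne-p\'eriodiques. \emph{Annals of Mathematics} 48, 857--929.
\bibitem[Simon(1997)]{simon} Simon, L. (1997). Schauder estimates by scaling. \emph{Calculus of Variations and Partial Differential Equations} 5, 391--407.
\bibitem[Su(2026)]{su} Su, X. (2026). Endogenous quantile regression with measurement error in dependent variable. arXiv:2605.20601.
\bibitem[Torgovitsky(2015)]{torg} Torgovitsky, A. (2015). Identification of nonseparable models using instruments with small support. \emph{Econometrica} 83, 1185--1197.
\end{thebibliography}

\section{Appendix}

In Appendices A--C, $\theta\in\Theta$ is observationally equivalent to $\theta_0$. By Assumptions~\ref{a:x} and \ref{a:b}, each component of $\beta$ is a linear combination of bounded monotone functions. It therefore has one-sided limits everywhere and at most countably many discontinuities. By Assumption~\ref{a:c}, $G(\cdot|v)$ has no atoms and is weakly continuous in $v$.

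\subsection{Appendix A: Proofs of Proposition~\ref{prop:elim} and Theorem~\ref{thm:line}}

\begin{proof}[\textbf{Proof of Proposition~\ref{prop:elim}}]
By the remarks above, both sides of \eqref{eq:oe} are weakly continuous in $(x,v)$. Hence \eqref{eq:oe} holds on all of $\cS$. In terms of characteristic functions, $\tilde\phi_j\phi_\varepsilon=\phi_j\phi_{0,\varepsilon}$ for $j\in\cS$. The error characteristic functions do not vanish near the origin, so $\tilde\phi_j\phi_l=\phi_j\tilde\phi_l$ there. These four functions are entire because the laws have compact support. The identity thus holds everywhere, which is \eqref{eq:cross}.

If $\tilde\phi_j(s)=\exp(ics)\phi_j(s)$, then $\exp(ics)\phi_\varepsilon(s)=\phi_{0,\varepsilon}(s)$ off the isolated zeros of $\phi_j$, and by continuity for all $s$. Assumption~\ref{a:e} gives $c=0$. Cancelling $\phi_j$ in \eqref{eq:cross} then gives $\tilde\phi_l=\phi_l$.
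\end{proof}

Say that \emph{the coefficient laws agree at $v$} if $\beta(U)$ under $G(\cdot|v)$ has the same law as $\beta_0(U)$ under $G_0(\cdot|v)$.

\begin{lem}\label{lem:rec}\textbf{Recovery of Coefficients and Copula}
\begin{enumerate}
\item If $\tP_j=P_j$ for all $j\in\cS$ and $\X(v)$ spans $\R^{d_x}$, the coefficient laws agree at $v$.
\item If they agree at almost every $v$, then $G=G_0$, and $\beta=\beta_0$ at the continuity points of $\beta_0$ in $(0,1)$.
\end{enumerate}
\end{lem}

\begin{proof}
(a) For $x\in\X(v)$, the functions $x'\beta(G^{-1}(\cdot|v))$ and $x'\beta_0(G_0^{-1}(\cdot|v))$ are nondecreasing on $(0,1)$ and have the same distribution under Lebesgue measure. They agree almost everywhere. Apply this to a basis contained in $\X(v)$.

(b) Integrating over $v$ gives $x'\beta(U)\eqd x'\beta_0(U)$ for uniform $U$. For $x\in\X$ both functions are nondecreasing, so they agree at each continuity point of $\beta_0$ in $(0,1)$. Assumption~\ref{a:x} gives $\beta=\beta_0$ there. The exceptional set is countable, so $e'\beta_0(U)$ has the same law under $G(\cdot|v)$ and $G_0(\cdot|v)$ for almost every $v$. As $e'\beta_0$ is strictly monotone, $G(\cdot|v)=G_0(\cdot|v)$ for these $v$, and by continuity for all $v$.
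\end{proof}

\begin{proof}[\textbf{Proof of Theorem~\ref{thm:line}}]
Choose $x^\circ\in\X(v_0)$ such that $x^\circ+te\in\X(v_0)$ for infinitely many $t$. Draw $U_0\sim G_0(\cdot|v_0)$ and $U_1\sim G(\cdot|v_0)$ independently, and set
\[
(L_0,S_0)=(x^{\circ\prime}\beta_0(U_0),\,e'\beta_0(U_0)),\qquad (L_1,S_1)=(x^{\circ\prime}\beta(U_1),\,e'\beta(U_1)).
\]
By \eqref{eq:cross}, $L_0+L_1+tS_0\eqd L_0+L_1+tS_1$ for infinitely many $t$. Each moment of either side is a polynomial in $t$, so the coefficients of these polynomials agree. The bounded vectors $(L_0+L_1,S_0)$ and $(L_0+L_1,S_1)$ thus have the same mixed moments, and hence the same law.

By strict monotonicity, $L_i=\ell_i(S_i)$ for Borel functions $\ell_i$. Conditioning on the second coordinate gives $\ell_0(s)+L_1\eqd L_0+\ell_1(s)$ for almost every $s$ under its law. So $\tP_{x^\circ,v_0}$ is a translate of $P_{x^\circ,v_0}$. Proposition~\ref{prop:elim} and Lemma~\ref{lem:rec} complete the proof.
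\end{proof}

\subsection{Appendix B: Auxiliary Results for Section~\ref{sec:binary}}

We use two classical theorems.
\begin{itemize}
\item \emph{Titchmarsh's theorem} \citep[Theorem 4.3.3]{hor}. If $\mu_1,\mu_2$ are nonzero compactly supported signed measures on $\R$, then $\mu_1*\mu_2\neq0$ and $\min\supp(\mu_1*\mu_2)=\min\supp\mu_1+\min\supp\mu_2$. The same holds for maxima.
\item \emph{Schwartz's theorem} \citep{sch}. Let $\mathcal E$ be a translation-invariant linear space of continuous functions $\R\to\mathbb C$ that is closed under locally uniform convergence. Then $\mathcal E$ is the closed span of the functions $t^i\exp(\zeta t)$, with $i=0,1,\dots$ and $\zeta\in\mathbb C$, that it contains.
\end{itemize}

Under Assumption~\ref{a:two} we hold $z_1$ fixed, let $x$ denote a scalar value of $X_1$, and write
\[
(x,z_1')\beta(u)=a(u)+xb(u),\qquad (x,z_1')\beta_0(u)=a_0(u)+xb_0(u).
\]
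Let $\mathcal D=h_0((0,1))\cup h_1((0,1))$, an open set. For $u<\hat u$, the increment of $a+xb$ between $u$ and $\hat u$ is a nonconstant affine function of $x$ that is nonnegative on $\mathcal D$. Hence $a+xb$ is strictly increasing in $u$ for each $x\in\mathcal D$, and so is $a_0+xb_0$.

\begin{lem}\label{lem:two}\textbf{Consequences of Two Instrument Values}\\
Let Assumptions~\ref{a:x}--\ref{a:two} hold.
\begin{enumerate}
\item There are $\underline u<\overline u$ that are the smallest and largest support points of $G(\cdot|v)$ for every $v$ with $h_0(v)\ne h_1(v)$. They satisfy $b(\underline u+)=b_0(0)$ and $b(\overline u-)=b_0(1)$.
\item If $\tP_j=P_j$ for all $j\in\cS$, then $G=G_0$ and $\beta=\beta_0$ on $(0,1)$.
\end{enumerate}
\end{lem}

\begin{proof}
(a) By \eqref{eq:cross}, $\min\supp\tP_j-\min\supp P_j$ is a constant $c$. Let $u(v)$ be the smallest support point of $G(\cdot|v)$. Then
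\[
a(u(v)+)+x\,b(u(v)+)=a_0(0)+x\,b_0(0)+c\qquad\text{for }x=h_0(v),\,h_1(v).
\]
If these two values differ, $b(u(v)+)=b_0(0)$. Since $u\mapsto b(u+)$ is strictly monotone, this determines $u(v)$. The upper endpoint is treated in the same way.

(b) By Fubini's theorem, for almost every $v$ we have $(h(Z,v),Z_1')'\in\X(v)$ almost surely. Choose such a $v_0$ in the nonempty open set where $h_0\ne h_1$. A vector orthogonal to $\X(v_0)$ has first coordinate zero, because two points of $\X(v_0)$ differ only in that coordinate. It is then orthogonal to $X$ almost surely, so it vanishes by Assumption~\ref{a:x}. By Lemma~\ref{lem:rec}(a) the coefficient laws agree at $v_0$. Their support is $\mathcal B_0=\beta_0([0,1])$, which is therefore contained in the closure $\mathcal B$ of $\beta([0,1])$.

Now take any $v$ and put $\pi(y)=(h_0(v),z_1')y$. Every point of $\mathcal B$ is a value or a one-sided limit of $\beta$, and $\pi\circ\beta$ is strictly increasing. So if $\beta$ is continuous at $u$, then $\beta(u)$ is the only $y\in\mathcal B$ with $\pi(y)=\pi(\beta(u))$. Under $G(\cdot|v)$, almost surely $U$ is such a point. Also $\pi(\beta(U))\in\pi(\mathcal B_0)$ almost surely, because $\tP_{h_0(v),v}=P_{h_0(v),v}$. Hence $\beta(U)\in\mathcal B_0$ almost surely. As $\pi$ is one-to-one on $\mathcal B_0$, the coefficient laws agree at $v$. Apply Lemma~\ref{lem:rec}(b).
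\end{proof}

The next lemma is the source of uniqueness. Its treatment of complex exponents adapts the argument behind the classical trisecant lemma for space curves.

\begin{lem}\label{lem:fe}\textbf{A Family of Three-Point Equations}\\
Let $\mathcal R$ be an uncountable subset of $(0,1)\times(1,\infty)$. Let $N:(0,\infty)\to\R$ be measurable and locally bounded. Suppose that for each $(r,s)\in\mathcal R$,
\begin{equation}\label{eq:fe}
N(y)=\lambda N(ry)+(1-\lambda)N(sy)\quad\text{for almost every }y,\qquad \lambda=\frac{s-1}{s-r}.
\end{equation}
Then $N$ agrees almost everywhere with an affine function.
\end{lem}

\begin{proof}
Let $\mathcal E$ consist of the continuous $f:\R\to\mathbb C$ such that $f(\log y)$ satisfies all the equations \eqref{eq:fe}. It is closed and translation invariant. We show that it is spanned by $1$ and $\exp(t)$. This suffices, because mollifications of $N(\exp t)$ lie in $\mathcal E$ and converge to it locally in $L^1$.

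Suppose $\exp(\zeta t)\in\mathcal E$. Put $\Psi(x)=(x^\zeta-1)/(x-1)$, with $\Psi(1)=\zeta$. Then \eqref{eq:fe} says that $\mathcal R$ is contained in
\[
\Sigma=\{(r,s)\in(0,1)\times(1,\infty):\Psi(r)=\Psi(s)\}.
\]
For real $\zeta\notin\{0,1\}$, the set $\Sigma$ is empty because $x^\zeta$ is strictly convex or strictly concave. We claim that $\Sigma$ is countable for nonreal $\zeta$.

There are countably many isolated points. At a nonisolated point $(r,s)$, the inverse function theorem shows that $\dot\Psi(r)$ and $\dot\Psi(s)$ are linearly dependent over $\R$. With $\varrho=s/r$,
\begin{equation}\label{eq:chord}
\Psi(r)=\Psi(s)=\frac{s^\zeta-r^\zeta}{s-r}=r^{\zeta-1}\Psi(\varrho).
\end{equation}
Since $(x-1)\dot\Psi(x)=\zeta x^{\zeta-1}-\Psi(x)$, the linear dependence becomes
\[
\Delta(\varrho):=\operatorname{Im}\Big[\big(\zeta\varrho^{\zeta-1}-\Psi(\varrho)\big)\,\overline{\big(\zeta-\Psi(\varrho)\big)}\Big]=0.
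\]
At $\varrho=1+t$, the two expressions in parentheses are
\[
\tfrac12\zeta(\zeta-1)t\big\{1+\tfrac23(\zeta-2)t+O(t^2)\big\}
\quad\text{and}\quad
-\tfrac12\zeta(\zeta-1)t\big\{1+\tfrac13(\zeta-2)t+O(t^2)\big\}.
\]
Thus $\Delta(1+t)=-\frac1{12}|\zeta(\zeta-1)|^2(\operatorname{Im}\zeta)\,t^3+O(t^4)$. So $\Delta$ is a nonzero real analytic function on $(0,\infty)$, and it has countably many zeros. For each zero $\varrho$, \eqref{eq:chord} requires $r^\zeta-1=\Psi(\varrho)(r^\zeta-r^{\zeta-1})$. This analytic equation in $r$ is nontrivial, because $1$, $r^\zeta$ and $r^{\zeta-1}$ are linearly independent. It has countably many solutions, which proves the claim.

As $\mathcal R$ is uncountable, $\zeta\in\{0,1\}$. If $t^i\exp(\zeta t)\in\mathcal E$, translation invariance puts all lower powers of $t$ times $\exp(\zeta t)$ in $\mathcal E$. Neither $t$ nor $t\exp(t)$ belongs to $\mathcal E$, since $\log y$ is strictly concave and $y\log y$ is strictly convex. Schwartz's theorem now gives the result.
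\end{proof}

\subsection{Appendix C: Proofs of Results in Section~\ref{sec:binary}}

\begin{proof}[\textbf{Proof of Theorem~\ref{thm:binary}}]
By Proposition~\ref{prop:elim} and Lemma~\ref{lem:two}(b), it is enough to show that some $\tP_j$ is a translate of $P_j$. Steps 1 and 2 summarize the competing model near its lower endpoint by one function $K$. Step 3 shows that $K$ is regularly varying with index $\gamma$. Steps 4 and 5 show that $K$ is exactly a multiple of $t^\gamma$ near zero. Step 6 extends the agreement to the whole support.

\medskip\noindent\emph{Step 1: Coordinates, triples and quantile lines.}
By Assumption~\ref{a:edge}(b), $\mathcal D$ is an interval. Replacing $(X_1,V)$ by $(-X_1,1-V)$ if necessary, assume $\nu_1>0$. Then $b_0$ is strictly increasing, and so is $b$ by Lemma~\ref{lem:two}(a). After an increasing affine change of the variable $x$, we may also assume that
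\[
1\in\mathcal D\subseteq(0,\infty),\qquad A(x)=A(1)\,x .
\]

Choose a compact interval $\Xi$, contained in both ranges, on which $h_1(h_0^{-1}(\xi))/\xi$ is nonconstant and never equals one. Since $h_0$ and $h_1$ are increasing, $h_1-h_0$ has the same strict sign throughout the compact set $I=h_0^{-1}(\Xi)\cup h_1^{-1}(\Xi)$. Rename the two functions $p$ and $q$, so that $p<q$ on $I$. The ratio $q/p$ is nonconstant on the interval $I_1=h_0^{-1}(\Xi)$. For $\xi\in\Xi$ define
\[
v_-=q^{-1}(\xi),\quad v_+=p^{-1}(\xi),\quad x_-=p(v_-),\quad x_+=q(v_+),\quad r_\pm=x_\pm/\xi .
\]
Then $x_-<\xi<x_+$. The instrument links $x_-$ to $\xi$ at $v_-$, and $\xi$ to $x_+$ at $v_+$. The set $\mathcal R=\{(r_-,r_+):\xi\in\Xi\}$ is uncountable, since one coordinate is continuous and nonconstant. Let $\lambda\in(0,1)$ solve $\lambda r_-+(1-\lambda)r_+=1$.

Let $J=\{(p(v),v),(q(v),v):v\in I\}$. For $j\in J$, let $F_j$ and $\tF_j$ be the distribution functions of $P_j$ and $\tP_j$, each shifted to have lower endpoint zero. They are continuous, and \eqref{eq:cross} holds for the shifted laws.

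For $u\in(\underline u,\overline u)$ put
\[
w(u)=(a+b)(u)-(a+b)(\underline u+),\qquad \tB(w(u))=b(u)-b(\underline u+).
\]
The function $\tB$ is increasing. It is Lipschitz because $a+xb$ is increasing for some $x<1$. Extend it to $[0,\tilde w]$, where $\tilde w=w(\overline u-)$, by continuity and by linear interpolation across gaps. Define the competing \emph{quantile lines}
\[
\tT_x(w)=w+(x-1)\tB(w),\qquad 0\le w\le\tilde w .
\]
They satisfy $\tT_x(0)=0$ and are nondecreasing in $x$. For $w<\hat w$, the difference $\tT_x(\hat w)-\tT_x(w)$ is affine in $x$, is nonnegative on $\mathcal D$, and equals $\hat w-w$ at $x=1$. Hence there is $M$ such that
\begin{equation}\label{eq:lip}
M^{-1}(\hat w-w)\le\tT_x(\hat w)-\tT_x(w)\le M(\hat w-w)\qquad\text{for }x\in p(I)\cup q(I).
\end{equation}
Define $B$ and $T_x$ on $[0,\bar w]$ from the true model in the same way. Assumption~\ref{a:edge}(a) and our choice of coordinates give $B(w)/w\to1$ as $w\to0$. For $v\in I$,
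\begin{equation}\label{eq:rank}
\tF_{p(v),v}\big(\tT_{p(v)}(w)\big)=\tF_{q(v),v}\big(\tT_{q(v)}(w)\big),
\end{equation}
since both sides equal the probability that $w(U)\le w$ under $G(\cdot|v)$. The same identity holds for $F$ and $T$.

\medskip\noindent\emph{Step 2: A common factor.}
All estimates in this step are uniform in $j=(x,v)\in J$. The shifted true outcome is $t=u\{A(x)+O_m(u^\rho)\}$. A function is $O_m(u^\rho)$ exactly when it and its first $m$ derivatives with respect to $\log u$ are continuous and $O(u^\rho)$. Inverting $\log t=\log u+\log A(x)+O_m(u^\rho)$ and changing variables, we find that $F_j$ has, near zero, the density
\begin{equation}\label{eq:dens}
f_j(t)=c_j\gamma t^{\gamma-1}\{1+R_j(t)\},\qquad R_j=O_m(t^\rho),\qquad c_{x,v}=\frac{\omega(v)}{\gamma A(1)^\gamma}\,x^{-\gamma}.
\end{equation}

Let $\mathcal I^\alpha$ denote convolution on $(0,\infty)$ with $t^{\alpha-1}/\Gamma(\alpha)$, and let $\mathcal I^0$ be the identity. These operators form a semigroup. Each is injective on $L^1(0,t_0)$ for every $t_0$, since ordinary integration is. Put $\varphi_j(t)=t^{\gamma-1}R_j(t)/\Gamma(\gamma)$ and $\psi_j=\mathcal I^{m-\gamma}\varphi_j$. If $\gamma<m$, then
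\[
\psi_j(t)=\frac{t^{m-1}}{\Gamma(\gamma)\Gamma(m-\gamma)}\int_0^1(1-s)^{m-\gamma-1}s^{\gamma-1}R_j(st)\,ds .
\]
So $\psi_j=t^{m-1}O_m(t^\rho)$, and this also holds if $\gamma=m$. The derivatives of $\psi_j$ of order below $m$ vanish at zero. Its $m$th derivative $\sigma_j$ is $O(t^{\rho-1})$. Thus $\psi_j=\mathcal I^m\sigma_j$, and injectivity gives $\varphi_j=\mathcal I^\gamma\sigma_j$. With $H(t)=t^\gamma$ and $\delta$ the unit mass at zero, we obtain on some interval $[0,t_0]$
\begin{equation}\label{eq:fac0}
F_j=c_j\,H*(\delta+\sigma_j),\qquad \int_0^t|\sigma_j|\le Ct^\rho .
\end{equation}

Shrink $t_0$ so that $Ct_0^\rho\le1/4$. The Neumann series gives a convolution inverse $\delta+\sigma_j^\sharp$ of $\delta+\sigma_j$ on $[0,t_0]$, with $\int_0^t|\sigma_j^\sharp|\le\frac43Ct^\rho$. By \eqref{eq:cross}, $\tF_j*f_l=\tF_l*f_j$ on $[0,t_0]$. Substitute \eqref{eq:fac0}, cancel $\mathcal I^\gamma$, and apply both inverses. It follows that the continuous function $K=c_j^{-1}\tF_j*(\delta+\sigma_j^\sharp)$ does not depend on $j$. Since $\tF_j$ is nondecreasing and positive on $(0,t_0]$, $K$ is positive there, and
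\begin{equation}\label{eq:fac}
\tF_j=c_j\,K*(\delta+\sigma_j),\qquad \tF_j(t)=c_jK(t)\{1+O(t^\rho)\}.
\end{equation}

\medskip\noindent\emph{Step 3: Regular variation.}
Fix $j_0\in J$ and let $k=\tF_{j_0}^{1/\gamma}$. This function is continuous and nondecreasing, and it vanishes only at zero. By \eqref{eq:rank}, \eqref{eq:fac} and the form of $c_{x,v}$,
\begin{equation}\label{eq:ratio}
\frac{k(\tT_{q(v)}(w))}{k(\tT_{p(v)}(w))}\to\frac{q(v)}{p(v)}\qquad\text{as }w\to0,\quad v\in I .
\end{equation}
Given $\xi\in\Xi$ and a small $t$, take $w$ with $\tT_\xi(w)=t$ and put $t_\pm=\tT_{x_\pm}(w)$. Then
\begin{equation}\label{eq:chain}
t=\lambda t_-+(1-\lambda)t_+,\qquad t_-\le t\le t_+\le M^2t,\qquad \lim_{t\to0}\frac{k(t_\pm)}{k(t)}=r_\pm .
\end{equation}

We first show that, for all small $t$,
\begin{equation}\label{eq:barrier}
s/t\le C_1\sqrt{k(s)/k(t)}\qquad\text{for }0\le s\le t .
\end{equation}
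Fix one $\xi$ and put $C_1=\sqrt{2r_+}$. Since $\lambda\sqrt{r_-}+(1-\lambda)\sqrt{r_+}<1$, all small $s>0$ satisfy
\[
k(s_+)\le2r_+k(s),\qquad \lambda\sqrt{k(s_-)}+(1-\lambda)\sqrt{k(s_+)}<\sqrt{k(s)} .
\]
Suppose $\chi(s)=s-C_1t\sqrt{k(s)/k(t)}$ has a positive maximum over $[0,t]$, attained at $s$. If $s_+>t$, then $k(t)\le2r_+k(s)$, and so $\chi(s)\le s-t\le0$. If $s_+\le t$, then $\lambda\chi(s_-)+(1-\lambda)\chi(s_+)>\chi(s)$. Both are impossible, which proves \eqref{eq:barrier}.

Now let $t_n\to0$ and define the nondecreasing functions
\[
N_n(y)=t_n^{-1}\inf\{t:k(t)\ge y\,k(t_n)\},\qquad y>0.
\]
For each $y$ they are eventually bounded. Indeed, $i$ iterations of $t\mapsto t_+$ starting from $t_n$ multiply $k$ by $r_+^i+o(1)$ and $t$ by at most $M^{2i}$. By Helly's theorem, any subsequence has a further subsequence converging to a nondecreasing $N$ at its continuity points.

Fix $\xi\in\Xi$, and let $y$, $r_-y$ and $r_+y$ be continuity points of $N$. At $t=t_nN_n(y)$ we have $k(t)=yk(t_n)$. By \eqref{eq:chain}, for each small $\epsilon>0$ and all large $n$,
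\[
N_n(r_\pm y-\epsilon)\le t_\pm/t_n\le N_n(r_\pm y+\epsilon).
\]
Thus $t_\pm/t_n\to N(r_\pm y)$, and $N$ satisfies \eqref{eq:fe}. By Lemma~\ref{lem:fe} and monotonicity, $N$ is affine. Inequality \eqref{eq:barrier} gives $N(0+)=0$. Also $N_n(y)\le1$ for $y\le1$ and $N_n(y)\ge1$ for $y>1$. Hence $N(y)=y$.

The sequence was arbitrary, so inversion gives $k(ts)/k(t)\to s$ as $t\to0$. By monotonicity, the convergence is locally uniform in $s>0$. Then \eqref{eq:lip} and \eqref{eq:ratio} give $\tT_{q(v)}(w)/\tT_{p(v)}(w)\to q(v)/p(v)$. Because $\tB(w)/w$ is bounded and $p(v)\neq q(v)$, this forces
\begin{equation}\label{eq:tangent}
\tB(w)/w\to1,\qquad\text{and so}\qquad \tT_x(w)/w\to x\ \text{ locally uniformly in }x.
\end{equation}
Define
\[
g(t)=\log\frac{K(t)}{t^\gamma},\qquad \Omega(r)=\sup\{|g(t)-g(s)|:0<t\le r,\ t/2\le s\le t\}.
\]
The function $\Omega$ is nondecreasing. By \eqref{eq:fac} and the convergence of $k(ts)/k(t)$, it is finite for small $r$ and tends to zero with $r$. Repeated halving gives
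\begin{equation}\label{eq:growth}
|g(s)-g(t)|\le\Omega(t)\{1+\log_2(t/s)\},\qquad 0<s\le t .
\end{equation}

\medskip\noindent\emph{Step 4: Linearization with an error proportional to $\Omega$.}
Once $\Omega(t)\le\frac12\gamma\log2$, inequality \eqref{eq:growth} implies
\[
\Big|\frac{K(s)}{K(t)}-\frac{H(s)}{H(t)}\Big|=\Big(\frac st\Big)^\gamma\big|\exp\{g(s)-g(t)\}-1\big|\le C\,\Omega(t),\qquad 0<s\le t .
\]
By \eqref{eq:fac0} and \eqref{eq:fac}, uniformly in $j\in J$,
\begin{equation}\label{eq:lin1}
\log\frac{\tF_j(t)}{F_j(t)}
=g(t)+\log\frac{1+\int_0^t\frac{K(t-s)}{K(t)}\sigma_j(s)\,ds}{1+\int_0^t\frac{H(t-s)}{H(t)}\sigma_j(s)\,ds}
=g(t)+O\big(t^\rho\,\Omega(t)\big).
\end{equation}

Put $d(w)=\gamma\{\tB(w)-B(w)\}/w$, which tends to zero by \eqref{eq:tangent}. We have $\tT_x(w)-T_x(w)=(x-1)w\,d(w)/\gamma$ and $T_x(w)/w\to x$. By \eqref{eq:dens}, $tf_j(t)/F_j(t)\to\gamma$ uniformly in $j$. The mean value theorem therefore gives, uniformly in $(x,v)\in J$,
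\begin{equation}\label{eq:lin2}
\log F_{x,v}(\tT_x(w))-\log F_{x,v}(T_x(w))=\{1-1/x+o(1)\}\,d(w).
\end{equation}
Take logarithms in \eqref{eq:rank} for both models, and insert \eqref{eq:lin1} and \eqref{eq:lin2}. With $\kappa(v)=1/p(v)-1/q(v)$, we obtain, uniformly in $v\in I$,
\[
g(\tT_{q(v)}(w))-g(\tT_{p(v)}(w))+\{\kappa(v)+o(1)\}\,d(w)=O\big(w^\rho\,\Omega(\tT_{q(v)}(w))\big).
\]
The function $\kappa$ is bounded away from zero on $I$. By \eqref{eq:lip} and \eqref{eq:growth}, the difference of the two values of $g$ is at most $C\Omega(\tT_{q(v)}(w))$ in absolute value. Hence, for small $w$ and uniformly in $v\in I$,
\begin{gather}
|d(w)|\le C\,\Omega(\tT_{q(v)}(w)),\label{eq:dbound}\\
g(\tT_{q(v)}(w))-g(\tT_{p(v)}(w))+\kappa(v)\,d(w)=o(1)\,\Omega(\tT_{q(v)}(w)).\label{eq:lin}
\end{gather}

These estimates imply a doubling inequality. Take $v_1<v_2$ in $I_1$, and choose $\Lambda>1$ smaller than both $q(v_2)/q(v_1)$ and $q(v_2)/p(v_2)$. Write a small $t$ as $\tT_{q(v_2)}(w)$ and set $\hat t=\tT_{p(v_2)}(w)$. By \eqref{eq:tangent}, both $\hat t$ and $\tT_{q(v_1)}(w)$ are at most $t/\Lambda$. Using \eqref{eq:dbound} at $v_1$ and \eqref{eq:lin} at $v_2$,
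\[
|g(t)-g(\hat t)|\le C\,\Omega(t/\Lambda)+\tfrac14\Omega(t).
\]
If $t/2\le s\le t\le r$ and $r$ is small, then $\hat t/4\le\hat s\le\hat t\le r/\Lambda$. So $|g(\hat t)-g(\hat s)|\le2\Omega(r/\Lambda)$. The triangle inequality gives $\Omega(r)\le(2C+2)\Omega(r/\Lambda)+\frac12\Omega(r)$. Therefore
\begin{equation}\label{eq:double}
\Omega(r)\le C\,\Omega(r/\Lambda)\qquad\text{for all small }r .
\end{equation}

\medskip\noindent\emph{Step 5: $\Omega$ vanishes near zero.}
We argue by rescaling and contradiction, a method common in elliptic regularity theory \citep{simon}. Suppose $\Omega(r)>0$ for all small $r>0$. By the definition and monotonicity of $\Omega$, there are $t_n\to0$ and $s_n\in[1/2,1]$ with $|g(t_ns_n)-g(t_n)|\ge\Omega(t_n)/2$. Set
\[
g_n(y)=\frac{g(t_ny)-g(t_n)}{\Omega(t_n)},\qquad d_n(y)=\frac{d(t_ny)}{\Omega(t_n)},\qquad T^n_x(y)=\frac{\tT_x(t_ny)}{t_n}.
\]
By \eqref{eq:growth}, \eqref{eq:dbound} and \eqref{eq:double}, $g_n$ and $d_n$ are eventually bounded on each compact subset of $(0,\infty)$, uniformly in $n$. On such sets, $T^n_x(y)\to xy$ uniformly for bounded $x$. Moreover, \eqref{eq:lin} and \eqref{eq:double} give
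\begin{equation}\label{eq:linn}
g_n(T^n_{q(v)}(y))-g_n(T^n_{p(v)}(y))+\kappa(v)\,d_n(y)\to0,
\end{equation}
uniformly in $v\in I$ and locally uniformly in $y$.

Let $y_n$ and $\hat y_n$ have a common limit $y>0$. We claim that
\begin{equation}\label{eq:equi}
d_n(y_n)-d_n(\hat y_n)\to0\qquad\text{and}\qquad g_n(y_n)-g_n(\hat y_n)\to0 .
\end{equation}

For the first statement, fix $v^*$ in the interior of $I_1$ and put $v_{n,0}=v^*$. Define $\hat v_{n,i}$ and $v_{n,i+1}$ successively by
\[
T^n_{q(\hat v_{n,i})}(\hat y_n)=T^n_{q(v_{n,i})}(y_n),\qquad
T^n_{p(v_{n,i+1})}(y_n)=T^n_{p(\hat v_{n,i})}(\hat y_n).
\]
The affine maps $x\mapsto T^n_x(y_n)$ and $x\mapsto T^n_x(\hat y_n)$ both converge to $x\mapsto xy$, and $p,q$ are continuous and strictly increasing. So for each fixed $i$ these points exist for large $n$ and converge to $v^*$. Let $\alpha_{n,i}=T^n_{p(v_{n,i})}(y_n)$, which tends to $p(v^*)y$. Subtract \eqref{eq:linn} at $(\hat v_{n,i},\hat y_n)$ from \eqref{eq:linn} at $(v_{n,i},y_n)$:
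\[
g_n(\alpha_{n,i+1})-g_n(\alpha_{n,i})+\kappa(v^*)\{d_n(y_n)-d_n(\hat y_n)\}\to0 .
\]
Sum over $i=0,\dots,\ell-1$. The terms in $g_n$ telescope, and $g_n$ is bounded near $p(v^*)y$. Hence
\[
\ell\,\kappa(v^*)\limsup_n|d_n(y_n)-d_n(\hat y_n)|\le C,
\]
with $C$ independent of $\ell$. Letting $\ell\to\infty$ proves the first statement.

For the second, choose $v^*$ in the interior of $I_1$ at which $q/p$ has no local extremum. This is possible because $q/p$ takes uncountably many values there, while any real function has only countably many local extreme values. Put $\alpha=y\,p(v^*)/q(v^*)$, and let $w_n(v)$ solve $T^n_{p(v)}(w_n(v))=\alpha$. By \eqref{eq:lip}, $w_n$ is continuous, and it converges uniformly on $I_1$ to $\alpha/p$. So $v\mapsto T^n_{q(v)}(w_n(v))$ is continuous and converges uniformly to $\alpha q/p$. This limit takes values on both sides of $y$ in every neighborhood of $v^*$. The intermediate value theorem gives $v_n\to v^*$ with $T^n_{q(v_n)}(w_n(v_n))=y_n$. By \eqref{eq:linn} and the first statement,
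\[
g_n(y_n)=g_n(\alpha)-\kappa(v^*)\,d_n\big(\alpha/p(v^*)\big)+o(1).
\]
The same formula holds for $g_n(\hat y_n)$. This proves \eqref{eq:equi}.

By \eqref{eq:equi} and the Arzel\`a--Ascoli theorem, a subsequence of $(g_n,d_n)$ converges locally uniformly to continuous functions $(g_\infty,d_\infty)$. The limit of \eqref{eq:linn} says that $g_\infty(xy)-d_\infty(y)/x$ has the same value at $x=p(v)$ and at $x=q(v)$. Applying this at $v_-$ and $v_+$ shows that it has a common value, say $c(y)$, at $x_-$, $\xi$ and $x_+$. The function $N(y)=y\,g_\infty(y)$ then satisfies
\[
N(xy)=y\,d_\infty(y)+xy\,c(y)\qquad\text{for }x\in\{x_-,\xi,x_+\}.
\]
The right side is affine in $x$, so $N$ satisfies \eqref{eq:fe}. Lemma~\ref{lem:fe} gives $g_\infty(y)=\alpha_0/y+\alpha_1$. By \eqref{eq:growth}, $|g_\infty(y)|\le1+\log_2(1/y)$ for $y\le1$, so $\alpha_0=0$. Since $g_\infty(1)=0$, we get $g_\infty\equiv0$. This contradicts $|g_n(s_n)|\ge1/2$.

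Hence $\Omega(r)=0$ for some $r>0$, and $K=cH$ on $[0,r]$ for a constant $c>0$. By \eqref{eq:fac0} and \eqref{eq:fac}, $\tF_j=cF_j$ on $[0,r]$ for all $j\in J$.

\medskip\noindent\emph{Step 6: Extension to the whole support.}
The signed measures $\mu_j=d\tF_j-c\,dF_j$ satisfy $\mu_j*dF_l=\mu_l*dF_j$ by \eqref{eq:cross}. By Titchmarsh's theorem, $\tau=\min\supp\mu_j$ is the same for all $j\in J$, with $\tau=\infty$ if the measures vanish. Step 5 gives $\tau>0$.

Fix $\xi\in\Xi$. Let $L=T_\xi(\bar w)$ be the length of the true support at $\xi$, and let $t^*=\min\{\tau,L\}$. By Assumption~\ref{a:two}(b), each $F_j$ is strictly increasing between its endpoints. Thus $\tF_{\xi,v_-}=cF_{\xi,v_-}$ is strictly increasing on $[0,t^*]$, and so $\tT_\xi(\tilde w)\ge t^*$. For $0<t<t^*$, each model therefore has a quantile line through $(\xi,t)$. Let $t^0_\pm$ be the heights of the true line at $x_\pm$, and $t_\pm$ those of the competing line. As $t_-\le t<\tau$, identity \eqref{eq:rank} at $v_-$ gives
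\[
cF_{x_-,v_-}(t_-)=\tF_{x_-,v_-}(t_-)=\tF_{\xi,v_-}(t)=cF_{\xi,v_-}(t)=cF_{x_-,v_-}(t^0_-).
\]
This value lies in $(0,c)$, so $t_-=t^0_-$. The two lines share two points and hence coincide. In particular $t_+=t_+^0$, and \eqref{eq:rank} at $v_+$ gives
\[
\tF_{x_+,v_+}(t^0_+)=\tF_{\xi,v_+}(t)=cF_{\xi,v_+}(t)=cF_{x_+,v_+}(t^0_+).
\]
As $t$ runs over $(0,t^*)$, $t^0_+$ runs over an interval $(0,t^{**})$. Here $t^{**}>t^*$, because $B(w)>0$ for $w>0$. It follows that $\tau\ge t^{**}>\min\{\tau,L\}$. Hence $\tau>L=t^*$.

By continuity, the two lines through $(\xi,L)$ also coincide. Let $w^*$ index the competing one. By Lemma~\ref{lem:two}(a),
\[
\tB(w^*)=B(\bar w)=b_0(1)-b_0(0)=b(\overline u-)-b(\underline u+).
\]
Since $b$ is strictly increasing, every $u\in(\underline u,\overline u)$ has $\tB(w(u))<\tB(w^*)$, and so $w(u)<w^*$. Therefore $1=\tF_{\xi,v_-}(L)=cF_{\xi,v_-}(L)=c$. We conclude that $\tF_{\xi,v_-}=F_{\xi,v_-}$, so $\tP_{\xi,v_-}$ is a translate of $P_{\xi,v_-}$.
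\end{proof}

\begin{proof}[\textbf{Proof of Proposition~\ref{prop:gauss}}]
By \eqref{eq:cross}, the difference between the means of $\tP_j$ and $P_j$ does not depend on $j$. Comparing $x=h_0(v_n)$ with $x=h_1(v_n)$ gives $\int b\,dG(\cdot|v_n)=\int b_0\,dG_0(\cdot|v_n)$. By Lemma~\ref{lem:two}(a) and monotonicity,
\[
\int|b(u)-b(\overline u-)|\,G(du|v_n)=\int|b_0(u)-b_0(1)|\,G_0(du|v_n)=o\big((1+|h_0(v_n)|)^{-1}\big).
\]
As $b$ is strictly monotone, $U$ tends to $\overline u$ from below in probability under $G(\cdot|v_n)$. Hence $a(U)\to a(\overline u-)$ in probability.

Shift every $P_j$ and $\tP_j$ to have upper endpoint zero, which preserves \eqref{eq:cross}. At $j_n=(h_0(v_n),v_n)$, both shifted laws converge weakly to the unit mass at zero. Passing to the limit in \eqref{eq:cross} with $l$ fixed shows that $\tP_l$ is a translate of $P_l$. Apply Proposition~\ref{prop:elim} and Lemma~\ref{lem:two}(b).
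\end{proof}

\subsection{Appendix D: Proof of the Result in Section~\ref{sec:counter}}

\begin{proof}[\textbf{Proof of Theorem~\ref{thm:counter}}]
We use infinite convolutions of the kind studied by \citet{jw}. Let $D,D_0,D_1,\dots$ be independent, with density proportional to $\exp(t)$ on $[0,1]$, mean $\mu$ and variance $\sigma^2$. Their characteristic function is proportional to $\{\exp(1+is)-1\}/(1+is)$. It has no real zero and is $O(1/|s|)$. For $0<\alpha<1$ let
\[
S_\alpha=(1-\alpha)\sum_{n\ge0}\alpha^nD_n .
\]
This variable has support $[0,1]$, mean $\mu$ and variance $\sigma^2(1-\alpha)/(1+\alpha)$. It satisfies $S_\alpha\eqd(1-\alpha)D+\alpha S_\alpha$. Its characteristic function is an absolutely convergent product of nonzero factors, so it has no real zero.

For $v\in(0,1)$ put $x=2+6v$. Let $W_v$, $R$ and $D$ be independent, with
\[
W_v\eqd S_{(2x-2)/(2x-1)},\qquad R\eqd S_{1/2},\qquad\text{and define}\quad \tilde W_v=\frac{(x-1)W_v+R}{x}.
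\]
Then $2R\eqd D+R$ and $(2x-1)W_v\eqd D+(2x-2)W_v$. Consequently
\begin{equation}\label{eq:match}
x\tilde W_v=(x-1)W_v+R,\qquad
2x\tilde W_v\eqd(2x-2)W_v+D+R\eqd(2x-1)W_v+R .
\end{equation}

Let $W$ and $\tilde W$ have the laws of $W_v$ and $\tilde W_v$ given $V=v$, independently of $Z_2$. Consider the two models
\[
Y=\mu+(X_1-1)W+\varepsilon\qquad\text{and}\qquad Y=X_1\tilde W+\tilde\varepsilon .
\]
Here $\tilde\varepsilon$ is standard normal, and $\varepsilon$ is the sum of a standard normal variable and an independent copy of $R-\mu$. Both errors are independent of all other variables, have mean zero and satisfy (c). Given $V=v$, the regressor equals $x$ or $2x$. By \eqref{eq:match}, the models are observationally equivalent.

The characteristic functions of $W_v$ and $\tilde W_v$ are continuous in $v$. Their first two factors show that they are $O(s^{-2})$ uniformly in $v$. Both variables thus have bounded densities that are jointly continuous in the argument and $v$. Each is a proper convex combination of a copy of $D$ and an independent variable with support $[0,1]$, so these densities are positive on $(0,1)$. The marginal densities of $W$ and $\tilde W$ are therefore continuous and positive on $(0,1)$. Their quantile functions $Q$ and $\tilde Q$ are continuous and strictly increasing on $[0,1]$.

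Take $U$ to be the marginal rank of $W$ in the first model and of $\tilde W$ in the second. The models then have the form \eqref{eq:model}, with coefficient functions
\[
\big(Q(u),\ \mu-Q(u)\big)'\qquad\text{and}\qquad\big(\tilde Q(u),\ 0\big)' .
\]
Assumption~\ref{a:b} holds because $X_1>1$. Each copula density is a ratio of a conditional to a marginal density, evaluated at the marginal quantile. This gives (a), (b) and Assumptions~\ref{a:c} and \ref{a:two}.

Finally, $\E[W_v]=\E[\tilde W_v]=\mu$ for all $v$, whereas
\[
\Var(W_v)=\frac{\sigma^2}{4x-3},\qquad
\Var(\tilde W_v)=\frac{(x-1)^2\Var(W_v)+\sigma^2/3}{x^2}=\Big(1-\frac{2}{3x}\Big)\Var(W_v).
\]
Hence $\Var(\tilde W)<\Var(W)$, and the slope functions $Q$ and $\tilde Q$ differ.
\end{proof}

\end{document}
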